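# How Many Terms Does a Generalized Jackknife Need? Sharp Bounds for Weighted Average Derivatives

Claude

*Autonomous unpublished manuscript*

A generalized jackknife removes the small bandwidth bias of a kernel-based weighted average derivative estimator by combining $J+1$ versions of it. This article determines what can be achieved with a given $J$. The combinations considered use fixed real higher-order kernels with rapidly decaying tails, bounded nonrandom weights, and nonrandom scalar bandwidths that vanish polynomially and satisfy $nh^{d+2}\to\infty$. The regression function is continuously differentiable, and the density of the $d$ covariates has $s\ge3$ bounded continuous derivatives. Under fixed trimming and a second moment condition, some such combination is efficient throughout the model if and only if
$$s>\frac d2+1\qquad\text{and}\qquad s>\frac{J+1}{2J+1}(d-2).$$
The bound is attained by extrapolating in the shape of the kernel at a single bandwidth. At the lowest admissible smoothness this takes a number of terms linear in $d$. If only the bandwidth is varied, every kernel of order $s$ needs a number of terms quadratic in $d$, and for generic kernels the exact number is obtained.

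KEY WORDS: Bias correction; Lower bound; Richardson extrapolation; Semiparametric efficiency.

## 1. INTRODUCTION

When a kernel estimator enters a semiparametric procedure nonlinearly, its variance turns into bias. This bias grows as the bandwidth shrinks, and raising the order of the kernel does not remove it. It therefore limits how much one can undersmooth, and with it how little smoothness one can assume.

Cattaneo, Crump, and Jansson (2013), hereafter CCJ, studied this bias for weighted average derivatives and removed its leading terms by combining the estimator across $J+1$ bandwidths. With $J$ about $d/8$, they obtained efficiency when $nh^{3d/2+1}/(\log n)^{3/2}\to\infty$, which calls for about $3d/4$ derivatives of the density. They noted that longer expansions would relax this condition, and they left the optimal design of the jackknife open. The choice of $J$ and of the bandwidth ratios was also a main theme of the published discussion (Dette 2013; Zeng 2013).

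In this article we ask how far a jackknife with a given number of terms can go. Each term may have its own fixed, real, higher-order kernel and its own scalar bandwidth sequence, subject to the variance condition $nh^{d+2}\to\infty$. The weights may change with $n$, provided they stay bounded. We obtain three results for this class.

First, we prove a lower bound. Efficiency at every distribution in the model requires
$$\sqrt n\,\big(nh^{d-2}\big)^{-(J+1)}\to0,$$
both when $h$ is the largest bandwidth used and when $h=n^{-1/(2s)}$, where $s$ is the smoothness of the density. The obstruction is the positivity of $\int u_1^2K(u)^2du$. Each power of this number governs a separate part of the bias, and $J+1$ terms can cancel only $J$ powers.

Second, we construct a jackknife that attains the bound. Its terms share one bandwidth and differ in the shape of the kernel. With two terms it is efficient under a weaker bandwidth condition than that of CCJ in every dimension $d\ge2$. When $d\le 8J+6$, it needs no lower bound on the bandwidth beyond $nh^{d+2}\to\infty$.

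Third, we show that varying only the bandwidth is much more costly. For a generic kernel of order $s$, the smallest workable $J$ is the number of lattice points in an explicit triangle. At the lowest admissible smoothness, every kernel of order $s$ needs $J$ of order $d^2$. For generic kernels we also find the exact bandwidth range of the estimator of CCJ, given undersmoothing and the variance condition.

The lower bounds concern this class of estimators and are not minimax bounds. They hold pointwise: a jackknife with too few terms fails at a fixed distribution.

Section 2 sets out the model and the estimators. Section 3 states the results, Section 4 tabulates them, and Section 5 concludes. Proofs are in Appendix A, and Appendix B constructs kernels with prescribed moments.

### 1.1 Related Literature

The generalized jackknife for kernel estimators is due to Schucany and Sommers (1977), who allowed both the kernel and the bandwidth to differ across terms. After CCJ, Cattaneo and Jansson (2018) showed that the bootstrap accounts for the leading small bandwidth bias, and Choi and Yang (2020) developed a multi-scale jackknife for general two-step estimators. Both rest on quadratic approximations and need a first step converging at a rate of roughly $n^{1/6}$ or better. Cattaneo and Jansson (2022) obtained efficiency of a jackknife under minimal smoothness for the average density, a quadratic functional whose bias has no higher powers of $(nh^d)^{-1}$.

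The closest precedent for our expansion is Moon et al. (2018), who expanded the bias of plug-in divergence estimators in powers of $h$ and $(nh^d)^{-1}$ and canceled its terms with an ensemble of bandwidths. The sufficiency part of Theorem 3 follows that idea. Berrett, Samworth, and Yuan (2019) used related weights for nearest-neighbor entropy estimators.

Extrapolating the noise in an estimator to zero is the principle behind simulation-extrapolation (Cook and Stefanski 1994) and behind jackknives over sample sizes (Jiao and Han 2020; Koltchinskii and Li 2023; Lin et al. 2024). Theorem 2 applies this principle along a path of kernels chosen so that each extra term gains a factor $h^2/(nh^d)$, rather than $1/(nh^d)$. We are not aware of earlier lower bounds on the number of terms for this problem. Corrections based on estimated influence functions (Robins et al. 2008; Newey and Robins 2018) lie outside the class studied here.

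## 2. PRELIMINARIES

### 2.1 Model and Estimand

The data $z_i=(y_i,x_i')'$, $i=1,\dots,n$, are a random sample from the distribution of $(y,x')'$, where $x\in\mathbb R^d$ has density $f$ and $g(x)=\mathbb E[y|x]$. Let $w\not\equiv0$ be a known, continuously differentiable weight function with compact support $\mathcal W$. The estimand is
$$\theta=\mathbb E[w(x)\nabla g(x)].$$
Throughout, $s\ge3$ is an integer, and $C_b^s$ is the Banach space of functions on $\mathbb R^d$ with bounded continuous derivatives up to order $s$. The model $\mathcal P_s$ consists of all distributions satisfying the following assumption.

**Assumption 1.** (a) $\mathbb E[y^2]<\infty$ and $\mathbb E[y^2|x]f(x)$ is bounded. (b) $f\in C_b^s$ and $\min_{\mathcal W}f>0$. (c) $g$ is continuously differentiable.

This corresponds to Assumption 1 of CCJ with $S=2$ and $P_f=s-1$. Put $v=-\nabla w-w\nabla f/f$. Then $\theta=\mathbb E[y\,v(x)]$, and the efficient influence function (Newey and Stoker 1993) is
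$$\psi(z)=w(x)\nabla g(x)-\theta+[y-g(x)]v(x).$$
We call an estimator $\tilde\theta_n$ *efficient on $\mathcal P_s$* if, at each distribution in $\mathcal P_s$,
$$\tilde\theta_n-\theta=\frac1n\sum_{i=1}^n\psi(z_i)+o_p(n^{-1/2}).\tag{1}$$

### 2.2 Estimators and Known Results

For a kernel $K$ and a bandwidth $h$, let $K_h=h^{-d}K(\cdot/h)$, $\hat f(x)=n^{-1}\sum_iK_h(x-x_i)$, and
$$\hat\theta_n(K,h)=-\frac1n\sum_{i=1}^ny_i\left[\nabla w(x_i)+w(x_i)\frac{\nabla\hat f(x_i)}{\hat f(x_i)}\right].$$
A ratio with zero denominator is set to zero. Every kernel in this article satisfies the next assumption.

**Assumption 2.** (a) $K:\mathbb R^d\to\mathbb R$ is even, bounded, and continuously differentiable, and $\nabla K$ is bounded and integrable. (b) $\int\|u\|^m|K(u)|du<\infty$ for all $m\ge0$. (c) $K$ is of order $P$ for some $P\ge3$; that is, $\int K=1$ and $\int u^{\mathbf l}K(u)du=0$ for all multi-indices with $0<|\mathbf l|<P$.

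Order $P$ always means order at least $P$. The usual compactly supported and Gaussian-based higher-order kernels are covered when they are continuously differentiable.

A *generalized jackknife with $J+1$ terms* is an estimator
$$\tilde\theta_n=\sum_{j=0}^J\omega_{n,j}\,\hat\theta_n(K_j,h_{n,j}),\tag{2}$$
where $K_0,\dots,K_J$ do not depend on $n$ and the tuning parameters satisfy the following assumption.

**Assumption 3.** The weights and bandwidths are nonrandom. (a) $\sum_j\omega_{n,j}=1$ and $\omega_{n,j}=O(1)$. (b) For each $j$, $h_{n,j}=O(n^{-\delta})$ for some $\delta>0$, and $nh_{n,j}^{d+2}\to\infty$.

The last condition is the one under which CCJ (Lemma A-2) obtain a negligible second-order stochastic term. We maintain it throughout.

With a scalar bandwidth, the estimator of CCJ has $K_j=K$ and $h_{n,j}=c_jh_n$ for distinct positive constants $c_j$. It has $J<1+d/2$, and its weights solve
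$$\sum_{j=0}^J\omega_j=1,\qquad\sum_{j=0}^J\omega_jc_j^{2r-d}=0\quad(0\le r<J).\tag{3}$$
For $d\ge2$ and a kernel of order $s-1$, their Theorem 3 gives (1) when $J\ge(d-2)/8$,
$$nh_n^{2(s-1)}\to0,\qquad\text{and}\qquad nh_n^{3d/2+1}/(\log n)^{3/2}\to\infty.\tag{4}$$
These conditions imply Assumption 3, and they require $s>3d/4+3/2$.

## 3. THEORETICAL RESULTS

### 3.1 The Bias to All Orders

Let $\nu_1,\nu_2,\dots$ be indeterminates. Give $\nu_1$ grade $1$, give $\nu_m$ grade $m-1$ for $m\ge2$, and let grades add under multiplication. Define $\Pi_k$ as the part of grade $k$ of the formal series
$$\sum_{m\ge1}\frac{(-1)^{m-1}}m\sum_{\pi}\prod_{A\in\pi}\nu_{|A|},$$
where $\pi$ runs over the set partitions of $\{1,\dots,m\}$. A partition of $m$ elements has grade at least $m/2$, so $\Pi_k$ is a polynomial in $\nu_1,\dots,\nu_{k+1}$. For example,
$$\Pi_1=\nu_1-\tfrac12\nu_2,\qquad\Pi_2=-\tfrac12\nu_1^2+\nu_1\nu_2-\tfrac34\nu_2^2+\tfrac13\nu_3.$$
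Two facts follow directly from the definition.

- **(F1)** The only term of $\Pi_k$ containing $\nu_{k+1}$ is $(-1)^k\nu_{k+1}/(k+1)$.
- **(F2)** The only term of $\Pi_k$ with $k$ or more factors from $\nu_2,\nu_3,\dots$ is $-\dfrac{(2k-1)!!}{2k}\nu_2^k$.

For a function $\phi$, put $\mu_m(x)=\int K(u)^m\phi(x-hu)du$ and
$$B[\phi;K,h]=\log\frac{\mu_1}{\phi}+\sum_{k=1}^d\frac1{(nh^d)^k}\,\Pi_k\!\left(\frac{K(0)}{\mu_1},\frac{\mu_2}{\mu_1^2},\dots,\frac{\mu_{k+1}}{\mu_1^{k+1}}\right).\tag{5}$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold, $h_n\to0$, and $nh_n^{d+2}\to\infty$. Then, with $a=wgf$,
$$\hat\theta_n(K,h_n)-\theta=\frac1n\sum_{i=1}^n\psi(z_i)+\int_{\mathcal W}B[f;K,h_n]\,\nabla a\,dx+o_p(n^{-1/2}).$$

The first term of (5) is the smoothing bias. The term $k=1$ contains the leave-in and nonlinearity biases of CCJ, and its leading constant is $K(0)-\frac12\int K^2$. The terms $k\ge2$ are the ones that determine how far a jackknife can be pushed.

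### 3.2 A Lower Bound for Every Design

**Theorem 1.** Let $\tilde\theta_n$ be a generalized jackknife with $J+1$ terms satisfying Assumptions 2 and 3.

(a) If $\tilde\theta_n$ is efficient on $\mathcal P_s$, then $h_n=\max_jh_{n,j}$ satisfies
$$nh_n^{\frac{2J+2}{2J+1}(d-2)}\to\infty.\tag{6}$$

(b) If $\tilde\theta_n$ is efficient on $\mathcal P_s$, then
$$s>\frac d2+1\qquad\text{and}\qquad s>\frac{J+1}{2J+1}(d-2).\tag{7}$$

(c) If $s<\frac{J+1}{2J+1}(d-2)$, then $\tilde\theta_n$ fails to be $\sqrt n$-consistent at some distribution in $\mathcal P_s$.

The theorem does not assume undersmoothing. The bandwidths may have different orders of magnitude, and smoothing biases may cancel across terms. Its proof uses only distributions with compactly supported $f$ and $g$ and standard normal errors.

### 3.3 A Design That Attains the Bound

**Theorem 2.** For all $d\ge1$, $s\ge3$, and $J\ge0$, there are infinitely differentiable, compactly supported kernels $K_0,\dots,K_J$ of order $s$, and constants $\omega_0,\dots,\omega_J$ summing to one, with the following property. If Assumption 1 holds, $h_n\to0$, and $nh_n^{d+2}\to\infty$, then
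$$\sum_{j=0}^J\omega_j\hat\theta_n(K_j,h_n)-\theta=\frac1n\sum_{i=1}^n\psi(z_i)+O\!\left(h_n^s+\big(nh_n^{d-2}\big)^{-(J+1)}\right)+o_p(n^{-1/2}).$$
In particular, the estimator is efficient on $\mathcal P_s$ if also $nh_n^{2s}\to0$ and (6) holds.

Up to an error of order $h^s$, the bias depends on the kernel only through $K(0)$ and finitely many numbers $\int u^{\mathbf l}K^m$. There is a list of values for these numbers at which the bias vanishes. No real kernel has these values, since the list includes $\int u_1^2K^2=0$. However, a short piece of a straight line through the list consists of values that real kernels do have. The jackknife extrapolates along this line.

Taking $h_n=n^{-1/(2s)}/\log n$ in Theorem 2 and applying Theorem 1(b) gives the main conclusion.

**Corollary 1.** Among generalized jackknives with $J+1$ terms satisfying Assumptions 2 and 3, one that is efficient on $\mathcal P_s$ exists if and only if (7) holds. Equivalently, one exists if and only if $s>d/2+1$ and
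$$J\ge J^*(s,d)=\left\lfloor\frac s{2s-d+2}\right\rfloor.$$

**Remark 1.** (i) For $J=1$, the lower bounds on the bandwidth are $nh_n^{d+2}\to\infty$ and $nh_n^{4(d-2)/3}\to\infty$. Together they are weaker than the lower bound in (4) for every $d\ge2$. (ii) Condition (6) follows from $nh_n^{d+2}\to\infty$ exactly when $d\le8J+6$. Thus two terms cover the whole range of Assumption 3(b), subject to undersmoothing, up to $d=14$. (iii) The kernels and weights depend only on $(d,s,J)$. The weights may be large, and we make no claim about finite-sample variance.

### 3.4 Jackknifing Over Bandwidths Alone

Now let $K_0=\dots=K_J=K$, as in CCJ. The bias then consists of terms of size $n^{-k}h^{2r-kd}$. At $h=n^{-1/(2s)}$, those that are not $o(n^{-1/2})$ are indexed by the triangle
$$\mathcal T=\{(k,r)\in\mathbb Z^2:\ k\ge1,\ r\ge0,\ (2s-d)k+2r\le s\}.$$
Let $N(s,d)$ be the number of points of $\mathcal T$, and let $N_0(s,d)$ be the number with $r\ge k$. The number with $r=k$ is $J^*(s,d)$.

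Some of these terms can vanish for special kernels. To describe when, let $X_1,X_2,\dots$ be indeterminates and put
$$M_{m,r}=\frac1{(2r)!}\int u_1^{2r}K(u)^mdu,\qquad\ell_m=M_{m,0}+\sum_{r\ge1}M_{m,r}X_r.$$
For a possibly empty multiset $\mathbf r=\{r_1,\dots,r_p\}$ of positive integers, with sum $|\mathbf r|$, define $C_{k,\mathbf r}(K)$ as the coefficient of $X_{r_1}\cdots X_{r_p}$ in $\Pi_k(K(0),\ell_2,\dots,\ell_{k+1})$.

We call $K$ *generic* if $C_{k,\emptyset}(K)\neq0$ and $C_{k,\{r\}}(K)\ne0$ for all $1\le k\le d$ and $0<2r<s$. This is a finite list of conditions on $K$ alone. The first is $K(0)\ne\frac12\int K^2$, which says that the kernel factor in the leading bias of CCJ is nonzero.

**Theorem 3.** Let $s>d/2+1$, and let $K$ satisfy Assumption 2 with order $s$. Consider generalized jackknives satisfying Assumption 3 with $K_0=\dots=K_J=K$.

(a) Efficiency on $\mathcal P_s$ requires $J\ge N_0(s,d)$. If $K$ is generic, it requires $J\ge N(s,d)$.

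(b) If $J\ge N(s,d)$, some such jackknife, with constant weights and proportional bandwidths, is efficient on $\mathcal P_s$.

(c) Every infinitely differentiable, compactly supported kernel of order $s$ is a uniform limit of generic kernels of the same kind.

Part (a) allows any bandwidth ratios, including ratios that tend to zero or infinity. Within Assumption 3, no choice of the constants $c_j$ makes up for too small a $J$. The same analysis settles the range of the original estimator.

**Theorem 4.** Let $K$ satisfy Assumption 2 with order $s$, let $J<1+d/2$, and let the weights solve (3). Suppose $nh_n^{2s}\to0$ and $nh_n^{d+2}\to\infty$. Then $\sum_j\omega_j\hat\theta_n(K,c_jh_n)$ is efficient on $\mathcal P_s$ if
$$nh_n^{2d-4J}\to\infty\qquad\text{and}\qquad nh_n^{4d/3}\to\infty.$$
If $K$ is generic, both conditions are also necessary.

Thus raising $J$ in (3) lowers the exponent $3d/2+1$ in (4) to $\max(d+2,4d/3)$. For a generic kernel it cannot lower the exponent below $4d/3$.

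## 4. NUMERICAL ILLUSTRATION

For $d\ge2$, the smallest integer $s>d/2+1$ is $s_d=\lfloor d/2\rfloor+2$. Table 1 evaluates the three counts at this smoothness.

*Table 1. Values of $J$ needed for efficiency on $\mathcal P_{s_d}$*

| $d$ | Smallest $s$ allowed by (4) | $s_d$ | Varying shape: $J^*$ | Any single kernel: at least $N_0$ | Generic single kernel: $N$ |
|---|---|---|---|---|---|
| 3 | 4 | 3 | 0 | 0 | 1 |
| 7 | 7 | 5 | 1 | 1 | 2 |
| 15 | 13 | 9 | 1 | 3 | 7 |
| 25 | 21 | 14 | 2 | 8 | 16 |
| 49 | 39 | 26 | 5 | 31 | 56 |

Comparing lattice counts with areas gives, as $d\to\infty$,
$$(J^*,N_0,N)\sim\left(\frac d{10},\frac{d^2}{80},\frac{d^2}{48}\right)\ \text{ for odd }d,\qquad(J^*,N_0,N)\sim\left(\frac d{12},\frac{d^2}{96},\frac{d^2}{64}\right)\ \text{ for even }d.$$
For large $d$, therefore, no jackknife in our class that uses a single kernel of order $s_d$ and has $J<1+d/2$ is efficient on $\mathcal P_{s_d}$.

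## 5. CONCLUSION

For jackknives built from fixed real higher-order kernels with bounded weights, condition (7) gives the exact trade-off between smoothness and the number of terms. The optimal trade-off is reached by varying the shape of the kernel. Varying only the bandwidth can take many more terms, because the bandwidth changes the noise level and the amount of smoothing together.

We have not treated data-dependent or unbounded weights, kernels whose shape changes with $n$, or bandwidths that vanish at different rates in different coordinates. We also leave open where, between $N_0$ and $N$, the best nongeneric single kernel lies.

## APPENDIX A: PROOFS

We write $\epsilon=1/(nh^d)$, and $C$ denotes constants that do not depend on $n$. If $h\to0$ and $nh^{d+2}\to\infty$, then
$$\epsilon=o(h^2),\qquad\epsilon=O(n^{-2/(d+2)}),\qquad\epsilon^{d+1}=O(n^{-1}).\tag{A.1}$$

### A.1 Proof of Lemma 1

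*Step 1: a decomposition.* Let
$$F_i(x)=\epsilon K(0)+\frac1n\sum_{l\ne i}K_h(x-x_l),$$
and define $F_{12}$ in the same way with observations 1 and 2 both omitted. Since $\nabla K(0)=0$, we have $\hat f(x_i)=F_i(x_i)$ and $\nabla\hat f(x_i)=\nabla F_i(x_i)$. Since $\|K_h\|_2^2+\|\nabla K_h\|_2^2=o(n)$, the usual bias and variance bounds give
$$\sup_x\mathbb E\big[|F(x)-f(x)|^2+\|\nabla F(x)-\nabla f(x)\|^2\big]\to0,\qquad F\in\{F_1,F_{12}\}.\tag{A.2}$$
Bernstein's inequality conditional on $x_i$, a union bound, and (A.1) give $\max_i|F_i(x_i)-f(x_i)|\to_p0$.

Choose $\Lambda\in C_c^\infty(\mathbb R)$ equal to the logarithm on a neighborhood of $[\min_{\mathcal W}f,\max_{\mathcal W}f]$. Put
$$R_i=\Lambda\circ F_i-\Lambda\circ f,\qquad V_i=\int R_i\nabla a\,dx,\qquad D_i=y_iw(x_i)\nabla R_i(x_i)+V_i.$$
With probability tending to one,
$$\hat\theta_n(K,h)=\frac1n\sum_{i=1}^n\big[y_iv(x_i)+V_i-D_i\big].\tag{A.3}$$

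*Step 2: the terms $D_i$.* Let $\mathbb E_i$ denote integration over $z_i$ alone. Integration by parts gives $\mathbb E_iD_i=0$. Hence
$$\mathbb E[D_1'D_2]=\mathbb E[(D_1-\mathbb E_2D_1)'(D_2-\mathbb E_1D_2)],$$
and by exchangeability and the Cauchy–Schwarz inequality,
$$\mathbb E\Big\|\frac1n\sum_iD_i\Big\|^2\le\frac1n\mathbb E\|D_1\|^2+\mathbb E\|D_1-\mathbb E_2D_1\|^2.$$
By Assumption 1(a) and (A.2), $\mathbb E\|D_1\|^2\le C\int_{\mathcal W}\mathbb E\|\nabla R_1\|^2dx\to0$.

The second term can only increase if $\mathbb E_2D_1$ is replaced by another variable that does not depend on $z_2$. We use $D_1$ computed with $F_{12}$ in place of $F_1$. Pointwise,
$$\|\nabla(\Lambda\circ F_1)-\nabla(\Lambda\circ F_{12})\|\le\frac Cn\big(\|\nabla K_h(x-x_2)\|+|K_h(x-x_2)|\,\|\nabla F_{12}(x)\|\big).$$
As $F_{12}$ is independent of $x_2$, the second term is at most $Cn^{-2}(\|\nabla K_h\|_2^2+\|K_h\|_2^2)=o(n^{-1})$. Thus $n^{-1}\sum_iD_i=o_p(n^{-1/2})$.

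*Step 3: the terms $V_i$.* Let $\zeta=\nabla a/f=w\nabla g-gv$, set to zero outside $\mathcal W$. This function is continuous with compact support, and $\mathbb E\zeta(x)=0$. Put $U=V_1-n^{-1}\sum_{l\ge2}\zeta(x_l)$, and let $U^{(2)}$ be the same quantity with observation 2 omitted. The mean value theorem gives
$$n\|U-U^{(2)}\|\le\|(K_h*\zeta)(x_2)-\zeta(x_2)\|+C\int_{\mathcal W}|K_h(x-x_2)|\big(|F_{12}(x)-f(x)|+\epsilon\big)dx.$$
The first term tends to zero uniformly. The second tends to zero in $L^2$, by the Cauchy–Schwarz inequality and (A.2). The inequality of Efron and Stein (1981) then yields
$$\mathbb E\|U-\mathbb EU\|^2\le n\,\mathbb E\|U-U^{(2)}\|^2=o(n^{-1}).$$
The same holds for every $i$, so
$$\frac1n\sum_iV_i=\mathbb EV_1+\frac1n\sum_i\zeta(x_i)+o_p(n^{-1/2}).$$
Since $yv(x)+\zeta(x)-\theta=\psi(z)$, it remains to evaluate $\mathbb EV_1$.

*Step 4: the mean.* All bounds in this step are uniform in $x\in\mathcal W$. The $m$th moment of $K_h(x-x_2)/n$ is $\epsilon^{m-1}\mu_m/n$. Therefore $F_1(x)-\mu_1(x)$ has first cumulant $\epsilon K(0)+O(n^{-1})$ and, for $m\ge2$, $m$th cumulant $\epsilon^{m-1}\mu_m+O(n^{-1})$. With $\nu_1=K(0)/\mu_1$ and $\nu_m=\mu_m/\mu_1^m$, the formula for moments in terms of cumulants gives
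$$\mathbb E\left(\frac{F_1-\mu_1}{\mu_1}\right)^m=\sum_\pi\epsilon^{\operatorname{grade}(\pi)}\prod_{A\in\pi}\nu_{|A|}+O(n^{-1}).$$
In particular, the moment of order $2d+2$ is $O(\epsilon^{d+1}+n^{-1})=O(n^{-1})$.

For large $n$, $\Lambda$ equals the logarithm near $\mu_1(x)$. Expand $\Lambda$ around $\mu_1(x)$ to order $2d+1$ and take expectations. The remainder and the terms of grade above $d$ are $O(n^{-1})$. Every term of grade at most $d$ has $m\le2d$ and is thus included. Hence $\mathbb ER_1=B[f;K,h]+O(n^{-1})$ on $\mathcal W$. Together with (A.3), this proves the lemma. ∎

### A.2 Useful Lemmas

We first fix a family of test distributions. Take a closed ball on which $w$ does not vanish, and let $\mathcal A$ be the Banach space of $C^1$ functions on $\mathbb R^d$ that vanish outside this ball. Let $\mathcal U$ be a bounded open neighborhood of $\mathcal W$, and put $\tau=1/(2\operatorname{vol}\mathcal U)$. Call $\phi\in C^s(\mathbb R^d)$ *admissible* if it grows at most polynomially and $\sup_{\mathcal U}|\phi-\tau|<\tau/2$.

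In the rest of Appendix A, $x_1$ denotes the first coordinate of $x$, and $\partial_1$ the corresponding derivative. For a jackknife (2) satisfying Assumptions 2 and 3, define
$$Q_n(a,\phi)=\sqrt n\sum_{j=0}^J\omega_{n,j}\int B[\phi;K_j,h_{n,j}]\,\partial_1a\,dx.$$

**Lemma A-1.** Let $a\in\mathcal A$ and let $\phi$ be admissible. If $\tilde\theta_n$ is efficient on $\mathcal P_s$, then $Q_n(a,\phi)\to0$. If it is $\sqrt n$-consistent at each distribution in $\mathcal P_s$, then $Q_n(a,\phi)=O(1)$.

*Proof.* Take $\chi\in C_c^\infty(\mathcal U)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal W$. Take a smooth, compactly supported density $f_0$ that vanishes on $\mathcal U$. Since $\int\chi\phi\le3/4$, the function $f=\chi\phi+(1-\int\chi\phi)f_0$ is a density. Put $g=a/(wf)$ on the ball and $g=0$ elsewhere, and let $y-g(x)$ be standard normal and independent of $x$. This distribution lies in $\mathcal P_s$ and has $wgf=a$.

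The functions $f$ and $\phi$ agree near $\mathcal W$. By Assumptions 2(b) and 3(b), replacing $f$ by $\phi$ changes each $\mu_m$, and hence $B$, by $O(n^{-1})$ on $\mathcal W$. Now apply Lemma 1 to each term and use the boundedness of the weights. ∎

The next lemma shows that the different parts of the bias must cancel separately.

**Lemma A-2.** Suppose all the kernels are of order $P$. Let $1\le k\le d$, and let $\mathbf r$ have all its elements below $P/2$. If $\tilde\theta_n$ is efficient on $\mathcal P_s$, then
$$n^{1/2-k}\sum_{j=0}^J\omega_{n,j}\,C_{k,\mathbf r}(K_j)\,h_{n,j}^{2|\mathbf r|-kd}\to0.\tag{A.4}$$
If $\tilde\theta_n$ is $\sqrt n$-consistent at each distribution in $\mathcal P_s$, the left side is bounded.

*Proof.* Let $\phi$ be an admissible polynomial in $x_1$ of degree below $P$. Then $\mu_1=\phi$ and $\mu_m=\sum_{2r<P}h^{2r}M_{m,r}\phi^{(2r)}$ exactly. Hence
$$B[\phi;K,h]=\sum_{k,\mathbf r}C_{k,\mathbf r}(K)\,n^{-k}h^{2|\mathbf r|-kd}\,T_{k,\mathbf r},\qquad T_{k,\mathbf r}=\phi^{-k-p}\phi^{(2r_1)}\cdots\phi^{(2r_p)}.$$
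The sum is finite, because $C_{k,\mathbf r}=0$ when $p>k$. So $Q_n$ is a linear combination of the functions $(a,\phi)\mapsto\int T_{k,\mathbf r}\,\partial_1a\,dx$, and its coefficients are the left sides of (A.4).

These functions are linearly independent. Indeed, suppose a combination $T$ of the $T_{k,\mathbf r}$ has $\int T\,\partial_1a\,dx=0$ for all $a$ and $\phi$. Then $dT/dx_1=0$ at the center of the ball. The values of $(\phi,\phi',\dots,\phi^{(P-1)})$ at that point fill an open set. Since $T$ involves only even derivatives, $dT/dx_1$ is affine in $\phi'$ with slope $\partial T/\partial\phi$. This slope must vanish identically. The $T_{k,\mathbf r}$ are distinct monomials, each with a negative power of $\phi$, so all coefficients of $T$ are zero.

By linear independence, each coefficient of $Q_n$ is a fixed linear combination of finitely many values $Q_n(a,\phi)$. Lemma A-1 completes the proof. ∎

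The third lemma shows that all the weight must rest on bandwidths of order $n^{-1/(2s)}$ or smaller.

**Lemma A-3.** Suppose $\tilde\theta_n$ is $\sqrt n$-consistent at each distribution in $\mathcal P_s$, and let $b_n=n^{-1/(2s)}$. Consider a subsequence along which every $h_{n,j}/b_n$ converges in $[0,\infty]$, and let $I$ be the set of $j$ with a finite limit. Then $\sum_{j\in I}\omega_{n,j}\to1$ along this subsequence.

*Proof.* Let $\mathcal F$ be the open ball in $C_b^s$ with center the constant $\tau$ and radius $\tau/(2\max_j\|K_j\|_1)$. Its members are admissible and satisfy $|\mu_1-\tau|\le\tau/2$ for all $n$ and $j$. Each $Q_n$ is continuous on $\mathcal A\times\mathcal F$, and the sequence is pointwise bounded by Lemma A-1.

By Baire's theorem, the sequence is uniformly bounded on some open ball. Since $Q_n$ is linear in $a$, there are $\phi_0\in\mathcal F$ and $\eta>0$ such that
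$$\sup_n|Q_n(a,\phi)|\le C\|a\|_{C^1}\qquad\text{whenever }a\in\mathcal A,\ \|\phi-\phi_0\|_{C^s}\le\eta.\tag{A.5}$$

Along the subsequence, choose $\xi_n\to\infty$ with $\xi_nb_n\to0$ so slowly that $\xi_nh_{n,j}\to\infty$ for all $j\notin I$. Put $\kappa_{n,j}=\int K_j(u)\cos(\xi_nh_{n,j}u_1)du$. Then $\kappa_{n,j}\to1$ for $j\in I$. By the Riemann–Lebesgue lemma, $\kappa_{n,j}\to0$ for $j\notin I$.

Fix a nonnegative, nonzero $\chi_0\in\mathcal A$, and set
$$t_n=c\,\xi_n^{-s},\qquad\phi_n=\phi_0+t_n\cos(\xi_nx_1),\qquad a_n=\xi_n^{-1}\chi_0\sin(\xi_nx_1).$$
For a small constant $c>0$ we have $\|\phi_n-\phi_0\|_{C^s}\le\eta$, and $a_n$ is bounded in $\mathcal A$.

Passing from $\phi_0$ to $\phi_n$ changes $\mu_1$ by $t_n\kappa_{n,j}\cos(\xi_nx_1)$ and each $\mu_m$ by $O(t_n)$. So the sum over $k$ in (5) changes by $o(t_n)$. Also, $\mu_1$ computed from $\phi_0$ converges uniformly to $\phi_0$. Therefore, uniformly in $x$,
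$$B[\phi_n;K_j,h_{n,j}]-B[\phi_0;K_j,h_{n,j}]=t_n(\kappa_{n,j}-1)\frac{\cos(\xi_nx_1)}{\phi_0}+o(t_n).$$
Since $\partial_1a_n=\chi_0\cos(\xi_nx_1)+o(1)$, we obtain
$$Q_n(a_n,\phi_n)-Q_n(a_n,\phi_0)=\sqrt n\,t_n\left[\Big(\sum_{j\in I}\omega_{n,j}-1\Big)\int\frac{\chi_0}{2\phi_0}dx+o(1)\right].$$
The left side is bounded by (A.5), while $\sqrt n\,t_n=c(\xi_nb_n)^{-s}\to\infty$. Hence the bracket tends to zero. ∎

We also use a standard consequence of Descartes' rule of signs: a square matrix $(\lambda_j^{e_l})$ with distinct positive $\lambda_j$ and distinct real $e_l$ is nonsingular. The last lemma is a uniform version of this fact.

**Lemma A-4.** Let $e_1,\dots,e_L$ be distinct positive numbers and let $\lambda_*>0$. There is a constant $C$ such that, for any collection of at most $L$ points $\lambda_j\ge\lambda_*$ and any real numbers $\omega_j$,
$$\Big|\sum_j\omega_j\Big|\le C\max_{1\le l\le L}\Big|\sum_j\omega_j\lambda_j^{e_l}\Big|.$$

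*Proof.* By merging equal points and adding points of weight zero, we may assume there are $L$ distinct points. Choose $\alpha_1,\dots,\alpha_L$ so that $G(\lambda)=1-\sum_l\alpha_l\lambda^{e_l}$ vanishes at all of them. Then $\sum_j\omega_j=\sum_l\alpha_l\sum_j\omega_j\lambda_j^{e_l}$, so it suffices to bound each $\alpha_l$.

The operation
$$G\mapsto G-\lambda G'/e_m=-\lambda^{e_m+1}(\lambda^{-e_m}G)'/e_m$$
keeps the constant term and removes the term in $\lambda^{e_m}$. By Rolle's theorem it loses at most one zero in $[\lambda_*,\infty)$. Applying it for every $m\ne l$ shows that $1-\alpha_l\lambda^{e_l}\prod_{m\ne l}(1-e_l/e_m)$ has a zero in $[\lambda_*,\infty)$. Thus
$$|\alpha_l|\le\lambda_*^{-e_l}\prod_{m\ne l}|1-e_l/e_m|^{-1}.\qquad∎$$

### A.3 Proof of Theorem 1

Suppose $\tilde\theta_n$ is efficient on $\mathcal P_s$. By Lemma A-3, some bandwidth is $O(n^{-1/(2s)})$ along a subsequence. Assumption 3(b) then forces $2s>d+2$. The remaining claims are trivial for $d\le2$, so let $d\ge3$.

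Let $b_n$ be either $\max_jh_{n,j}$ or $n^{-1/(2s)}$, and put $\rho_n=1/(nb_n^{d-2})$. In both cases $nb_n^{d+2}\to\infty$, so $\rho_n\to0$. We show that
$$\sqrt n\,\rho_n^{J+1}\to0.\tag{A.6}$$
For the first choice of $b_n$ this is (6). For the second it is the second inequality in (7).

If $J\ge d$, then (A.6) follows from (A.1). So let $J+1\le d$, and suppose $\sqrt n\rho_n^{J+1}$ is bounded away from zero along a subsequence. Pass to a further subsequence on which each $h_{n,j}/b_n$ converges in $[0,\infty]$, and let $I$ be the set of indices with a finite limit. Then $\sum_{j\in I}\omega_{n,j}\to1$. This is trivial for the first choice of $b_n$, and is Lemma A-3 for the second.

Apply Lemma A-2 with $\mathbf r$ consisting of $k$ ones, which is allowed because $P\ge3$. By (F2),
$$C_{k,\mathbf r}(K_j)=-\frac{(2k-1)!!}{2k}\,q_j^k,\qquad q_j=\frac12\int u_1^2K_j(u)^2du>0.$$
With $\lambda_{n,j}=q_j(b_n/h_{n,j})^{d-2}$, condition (A.4) becomes
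$$\sqrt n\,\rho_n^k\sum_{j=0}^J\omega_{n,j}\lambda_{n,j}^k\to0,\qquad k=1,\dots,J+1.\tag{A.7}$$
Each factor $\sqrt n\rho_n^k$ is bounded away from zero. For $j\notin I$ we have $\lambda_{n,j}\to0$, and the weights are bounded. Hence $\sum_{j\in I}\omega_{n,j}\lambda_{n,j}^k\to0$ for $k=1,\dots,J+1$.

The points $\lambda_{n,j}$, $j\in I$, are bounded away from zero, and there are at most $J+1$ of them. Lemma A-4 gives $\sum_{j\in I}\omega_{n,j}\to0$, a contradiction. This proves (a) and (b).

For (c), suppose $\tilde\theta_n$ is $\sqrt n$-consistent throughout $\mathcal P_s$, and take $b_n=n^{-1/(2s)}$. Lemma A-3 again gives $2s>d+2$. The hypothesis on $s$ says that $\sqrt n\rho_n^{J+1}\to\infty$, so $J+1\le d$ by (A.1). Lemma A-2 now shows that the expressions in (A.7) are bounded. Since $\sqrt n\rho_n^k\to\infty$ for $k\le J+1$, the sums still tend to zero, and the same contradiction follows. ∎

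### A.4 Proof of Theorem 2

*The kernels.* By Lemma B-2, there is an even kernel $K\in C_c^\infty$ of order $s$ with $\int K^2=2K(0)$. Put $\gamma_1=K(0)$. By (F1), the equations
$$\Pi_k(\gamma_1,\dots,\gamma_{k+1})=0,\qquad k=1,\dots,d,\tag{A.8}$$
determine $\gamma_2,\dots,\gamma_{d+1}$ recursively. The first gives $\gamma_2=2K(0)=\int K^2$.

By Lemma B-1, for each $t$ in a neighborhood of $1$ there is an even kernel $K^{[t]}\in C_c^\infty$ of order $s$ such that $K^{[t]}(0)=\gamma_1$ and, for $2\le m\le d+1$ and $0<|\mathbf l|<s$,
$$\int(K^{[t]})^m=\gamma_m+t\Big(\int K^m-\gamma_m\Big),\qquad\int u^{\mathbf l}(K^{[t]})^m=t\int u^{\mathbf l}K^m.\tag{A.9}$$
For odd $|\mathbf l|$, both sides of the second equation vanish by symmetry.

Choose distinct $t_0,\dots,t_J$ in this neighborhood, and set
$$K_j=K^{[t_j]},\qquad\omega_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}.$$
By Lagrange interpolation at zero, $\sum_j\omega_j=1$ and $\sum_j\omega_jt_j^p=0$ for $1\le p\le J$.

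*The bias.* For $t\in\{t_0,\dots,t_J\}$, Taylor's theorem and (A.9) show that, uniformly on $\mathcal W$,
$$\mu_1=f+O(h^s),\qquad\mu_m=\gamma_mf+t\Delta_m+O(h^s)\quad(2\le m\le d+1),$$
where
$$\Delta_m=\Big(\int K^m-\gamma_m\Big)f+\sum_{\substack{0<|\mathbf l|<s\\|\mathbf l|\text{ even}}}\frac{h^{|\mathbf l|}}{\mathbf l!}\,\partial^{\mathbf l}f\int u^{\mathbf l}K^m$$
does not depend on $t$. Because $\gamma_2=\int K^2$, we have $\Delta_2=O(h^2)$. For $m\ge3$ we have $\Delta_m=O(1)$, and $\epsilon=o(h^2)$ by (A.1). Hence
$$\epsilon^{m-1}\Delta_m=O(\epsilon h^2)\qquad\text{for every }m\ge2.\tag{A.10}$$

Since $\Pi_k$ is homogeneous of grade $k$, we can write $B[f;K^{[t]},h]=S(t)+O(h^s)$, where
$$S(t)=\sum_{k=1}^d\Pi_k\!\left(\frac{\epsilon\gamma_1}f,\ \frac{\epsilon(\gamma_2f+t\Delta_2)}{f^2},\ \dots,\ \frac{\epsilon^k(\gamma_{k+1}f+t\Delta_{k+1})}{f^{k+1}}\right).$$
This is a polynomial in $t$ of degree at most $d$. By (A.8),
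$$S(0)=\sum_{k=1}^d(\epsilon/f)^k\,\Pi_k(\gamma_1,\dots,\gamma_{k+1})=0.$$
By (A.10), the coefficient of $t^p$ is $O((\epsilon h^2)^p)$. The weights cancel the powers $1\le p\le J$, so
$$\sum_j\omega_jB[f;K_j,h]=O\big(h^s+(\epsilon h^2)^{J+1}\big)$$
uniformly on $\mathcal W$. Since $\epsilon h^2=1/(nh^{d-2})$, Lemma 1 completes the proof. ∎

### A.5 Proofs of Theorems 3 and 4

Let $K$ be of order $s$ and let Assumption 1 hold. Taylor expansion of the $\mu_m$ in (5) gives, uniformly on $\mathcal W$,
$$B[f;K,h]=\sum_{k=1}^d\sum_{0\le2r<s}n^{-k}h^{2r-kd}\beta_{k,r}+O(h^s),$$
with bounded functions $\beta_{k,r}$ that do not depend on $n$ or $h$. By Lemma 1, a jackknife based on $K$ alone is therefore efficient on $\mathcal P_s$ if $nh_{n,j}^{2s}\to0$ for all $j$ and
$$n^{1/2-k}\sum_j\omega_{n,j}h_{n,j}^{2r-kd}\to0\tag{A.11}$$
for all $1\le k\le d$ and $0\le2r<s$.

Conversely, by Lemma A-2, efficiency implies (A.11) for each such pair $(k,r)$ that has $C_{k,\mathbf r}(K)\ne0$ for some $\mathbf r$ with $|\mathbf r|=r$. If $K$ is generic, this covers all pairs. For any $K$ it covers the pairs with $r\ge k$. To see this, let $\mathbf r$ consist of $k-1$ ones and the element $r-k+1$. By (F2), $C_{k,\mathbf r}(K)$ is a nonzero multiple of $M_{2,1}^{k-1}M_{2,r-k+1}$, which is positive.

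*Proof of Theorem 3.* Here $2s-d\ge3$. Each $(k,r)\in\mathcal T$ satisfies $2r<s$, $0\le2r\le d-s$, and $k\le s\le d$. Since $0\le 2r<d$, the exponents $e=kd-2r$ are positive, and distinct points of $\mathcal T$ give distinct exponents.

(a) Suppose the jackknife is efficient. Let $\mathcal T'=\mathcal T$ if $K$ is generic, and otherwise let $\mathcal T'$ be the set of points of $\mathcal T$ with $r\ge k$. Take $b_n$, a subsequence, and $I$ as in Lemma A-3, and put $\lambda_{n,j}=b_n/h_{n,j}$. For $(k,r)\in\mathcal T'$, condition (A.11) reads
$$b_n^{(2s-d)k+2r-s}\sum_j\omega_{n,j}\lambda_{n,j}^{kd-2r}\to0.$$
The factor in front is at least one, and the terms with $j\notin I$ in the sum tend to zero. Hence $\sum_{j\in I}\omega_{n,j}\lambda_{n,j}^e\to0$ for $|\mathcal T'|$ distinct positive exponents $e$. The points $\lambda_{n,j}$, $j\in I$, are bounded away from zero. If $J+1\le|\mathcal T'|$, Lemma A-4 gives $\sum_{j\in I}\omega_{n,j}\to0$, contrary to Lemma A-3. So $J\ge|\mathcal T'|$.

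(b) We may take $J=N(s,d)$, giving any further terms weight zero. Choose distinct positive $c_0,\dots,c_J$ and solve the nonsingular system
$$\sum_j\omega_j=1,\qquad\sum_j\omega_jc_j^{2r-kd}=0\quad\text{for }(k,r)\in\mathcal T.$$
Let $h_{n,j}=c_jb_n/\log n$. Then Assumption 3 holds and $nh_{n,j}^{2s}\to0$. The left side of (A.11) is zero for $(k,r)\in\mathcal T$. For the other pairs it is at most a constant times $b_n$ times a power of $\log n$, and so tends to zero.

(c) By (F1), each of the finitely many coefficients that define genericity equals $(-1)^kM_{k+1,r}/(k+1)$, with $r=0$ for $C_{k,\emptyset}$, plus a polynomial in $K(0)$ and the moments of lower powers of $K$. For fixed $K(0)$, it is thus a nonzero polynomial in the moments of $K^2,\dots,K^{d+1}$. The set where all these polynomials are nonzero is dense. By Lemma B-1, this set can be reached by arbitrarily small perturbations that preserve $K(0)$ and the order of the kernel. ∎

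*Proof of Theorem 4.* The weights (3) make the left side of (A.11) zero for $k=1$ and $r<J$. For $k=1$ and $r\ge J$, it is $O(n^{-1/2}h_n^{2J-d})$. For $k\ge2$, it is $O(n^{-3/2}h_n^{-2d})$. The two stated conditions say exactly that these bounds tend to zero, which proves sufficiency.

For necessity, a nonzero weight vector on $J+1$ distinct positive points cannot annihilate $J+1$ distinct powers. Hence $\sum_j\omega_jc_j^{2J-d}\ne0$ and $\sum_j\omega_jc_j^{-2d}\ne0$. For generic $K$, condition (A.11) at $(k,r)=(1,J)$ and at $(2,0)$ gives the two conditions.

The first pair is outside the range of (A.11) only if $2J\ge s$. In that case $n^{-1/2}h_n^{2J-d}=\epsilon\sqrt n\,h_n^{2J}\to0$ by assumption. The second pair is outside the range only if $d=1$. In that case $nh_n^{4/3}\to\infty$ follows from $nh_n^3\to\infty$. ∎

## APPENDIX B: KERNELS WITH PRESCRIBED MOMENTS

The first lemma shows that the moments of the powers of a smooth, compactly supported kernel can be varied independently of one another.

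**Lemma B-1.** Let $K\in C_c^\infty(\mathbb R^d)$ be even and not identically zero. There is a finite-dimensional space $\mathcal G$ of even functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$ such that the map
$$G\mapsto\left(\int u^{\mathbf l}(K+G)^mdu:\ 1\le m\le d+1,\ |\mathbf l|<s,\ |\mathbf l|\text{ even}\right)$$
is a diffeomorphism from a neighborhood of $0$ in $\mathcal G$ onto a neighborhood of its value at $0$.

*Proof.* Consider the map on all even $G\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Its derivative at $0$ is $G\mapsto(m\int u^{\mathbf l}K^{m-1}G\,du)$. By the inverse function theorem, it suffices to show that this derivative is onto and to take for $\mathcal G$ a subspace on which it is bijective.

Suppose it is not onto. Then there are even polynomials $p_m$, not all zero, such that $\sum_mp_mK^{m-1}$ is orthogonal to every such $G$. This function is even and continuous, so it vanishes identically. Let $m_0$ be the least index with $p_{m_0}\ne0$. On the open set $\{K\ne0\}$,
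$$p_{m_0}=-\sum_{m>m_0}p_mK^{m-m_0}.$$
Let $u_0$ be a point of the support of $K$ farthest from the origin. Then $K$ and all its derivatives vanish at $u_0$, and $u_0$ lies in the closure of $\{K\ne0\}$. Differentiating the identity and passing to the limit shows that $p_{m_0}$ and all its derivatives vanish at $u_0$. Hence $p_{m_0}=0$, a contradiction. ∎

**Lemma B-2.** There is an even kernel $K\in C_c^\infty(\mathbb R^d)$ of order $s$ with $\int K^2=2K(0)$.

*Proof.* Monomials are linearly independent on any open set. So an even smooth function supported in an annulus can be given any prescribed moments of even degree below $s$. Hence there is an even $A\in C_c^\infty$ of order $s$ that vanishes near the origin. By correcting a bump function on an annulus, there is also an even $G\in C_c^\infty$ with $G(0)=1$ whose moments of degree below $s$ all vanish.

For small $\sigma>0$, the functions $A$ and $G(\cdot/\sigma)$ have disjoint supports. For any real $b$, the function $K=A+bG(\cdot/\sigma)$ is then a kernel of order $s$ with $K(0)=b$. The required identity becomes
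$$2b=\int A^2+b^2\sigma^d\int G^2.$$
This quadratic equation has a real root once $\sigma^d\int A^2\int G^2\le1$. ∎

## REFERENCES

Berrett, T. B., Samworth, R. J., and Yuan, M. (2019), "Efficient Multivariate Entropy Estimation via k-Nearest Neighbour Distances," *The Annals of Statistics*, 47, 288–318.

Cattaneo, M. D., Crump, R. K., and Jansson, M. (2013), "Generalized Jackknife Estimators of Weighted Average Derivatives," *Journal of the American Statistical Association*, 108, 1243–1256.

Cattaneo, M. D., and Jansson, M. (2018), "Kernel-Based Semiparametric Estimators: Small Bandwidth Asymptotics and Bootstrap Consistency," *Econometrica*, 86, 955–995.

——— (2022), "Average Density Estimators: Efficiency and Bootstrap Consistency," *Econometric Theory*, 38, 1140–1174.

Choi, J., and Yang, X. (2020), "Bias Correction and Robust Inference in Semiparametric Models," arXiv:1908.00414.

Cook, J. R., and Stefanski, L. A. (1994), "Simulation-Extrapolation Estimation in Parametric Measurement Error Models," *Journal of the American Statistical Association*, 89, 1314–1328.

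Dette, H. (2013), "Comment," *Journal of the American Statistical Association*, 108, 1258–1260.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Jiao, J., and Han, Y. (2020), "Bias Correction With Jackknife, Bootstrap, and Taylor Series," *IEEE Transactions on Information Theory*, 66, 4392–4418.

Koltchinskii, V., and Li, M. (2023), "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," arXiv:2310.16129.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. (2024), "When Is It Worthwhile to Jackknife? Breaking the Quadratic Barrier for Z-Estimators," arXiv:2411.02909.

Moon, K. R., Sricharan, K., Greenewald, K., and Hero, A. O. (2018), "Ensemble Estimation of Information Divergence," *Entropy*, 20, 560.

Newey, W. K., and Robins, J. M. (2018), "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

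Newey, W. K., and Stoker, T. M. (1993), "Efficiency of Weighted Average Derivative Estimators and Index Models," *Econometrica*, 61, 1199–1223.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*, eds. D. Nolan and T. Speed, Beachwood, OH: Institute of Mathematical Statistics, pp. 335–421.

Schucany, W. R., and Sommers, J. P. (1977), "Improvement of Kernel Type Density Estimators," *Journal of the American Statistical Association*, 72, 420–423.

Zeng, D. (2013), "Comment," *Journal of the American Statistical Association*, 108, 1257–1258.
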